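# Quasi Convexity in Bilevel Parameter Learning: Dimension Two Is Critical for the Quadratic Gradient Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bilevel problem of learning the weight of a quadratic prior $\|Kx\|_2^2$ for the removal of white noise. We ask for which operators $K$ the expected loss is quasi-convex for every image distribution and every noise level. We give a necessary and sufficient spectral condition, under which the loss is convex after an explicit change of parameter. For the finite difference gradient on a $d$-dimensional grid of large side length $N$, the property fails if $d=1$ and holds if $d\ge3$. For $d=2$ the boundary conditions decide. It holds for zero boundary conditions and for periodic ones with even $N\ge4$, and it fails for reflecting ones with $N\ge64$. The positive results on grids persist with high probability for large training sets with Gaussian noise. In the continuum the property holds for the Dirichlet Laplacian on bounded convex planar domains and on all bounded domains in $\mathbb R^3$. It fails for the Neumann Laplacian on every bounded planar Lipschitz domain.

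**Key words.** regularization parameter, image denoising, bilevel optimization, quasi convexity, boundary conditions, heat trace

**AMS subject classifications.** 49N45, 68U10, 90C26, 35P15

## 1. Introduction.

The quality of a variational denoising model depends on the weight of its regularization term. Kunisch and Pock [8] proposed to learn this weight from pairs of clean and noisy images $(g,f)$. For a single quadratic prior, and with the loss averaged over the data, their approach leads to

$$\begin{cases}\min\limits_{\vartheta\ge0}\ \mathcal E(\vartheta)=\mathbb E\,\|x(\vartheta)-g\|_2^2\\ \text{subject to } x(\vartheta)=\arg\min\limits_x\ \frac\vartheta2\|Kx\|_2^2+\frac12\|x-f\|_2^2 .\end{cases}\tag{1.1}$$

Newton and gradient methods deliver stationary points of (1.1), so one would like to know whether these are global solutions. The conclusion of [8] describes the single-prior problem as quasi-convex. Beyond the scalar case, the propositions of that paper give monotonicity for noise-free data, and conditions for convexity at small and concavity at large $\vartheta$. Since the operator is chosen before the data are seen, we ask: *for which $K$ is (1.1) quasi-convex whatever the images and the noise level, and is the gradient such an operator?*

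Existence and positivity of learned parameters are analyzed in [3, 4]. Concerning the global shape of the loss, the closest work known to us is that of Stephenson et al. [12]. They show that the leave-one-out loss of ridge regression need not be quasi-convex. They also show that it is quasi-convex for large samples if the spectrum is nearly flat and the data satisfy further conditions. Benvenuto and Jin [1] prove, for small noise, that a lower bound of the predictive risk has a unique minimizer. Mousavi, Maleki, and Baraniuk [9] prove quasi convexity for all signal distributions in the case of soft thresholding, where $K=I$. None of these results decides the question for the gradient, whose condition number grows without bound with the grid.

For the gradient on a grid with $N^d$ points we obtain the following answer.

| Boundary conditions | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| zero | no, $N\ge67$ | **yes**, also on all rectangles | yes, also on all finite sets |
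| periodic | no, $N\ge67$ | **yes**, even $N\ge4$ | yes, large $N$ |
| reflecting | no, $N\ge67$ | **no**, $N\ge64$ | yes, large $N$ |

The negative entry for $d=2$ includes the patch size and boundary treatment used in [8]. The positive entries rest on inequalities for the whole spectrum, which we derive from closed lattice walks if $d=2$ and from the commutator method of Harrell and Stubbe [5] if $d\ge3$.

Section 2 fixes the notation. Section 3 contains the criterion for general $K$ and its consequence for finite training sets. The gradient is treated in section 4, where we also show that separate horizontal and vertical weights can produce poor local minima. Section 5 deals with the infinite-dimensional case.

## 2. Preliminaries.

Let $K\neq0$ act on $\mathbb R^n$, and let $\mathcal K=K^TK$ have eigenvalues $\lambda_i$ and orthonormal eigenvectors $e_i$. The smallest positive and the largest eigenvalue are denoted by $\lambda_{\min}$ and $\lambda_{\max}$. A *data model* is given by $f=g+\eta$, where $\mathbb E\|g\|_2^2<\infty$ and $\eta$ is independent of $g$, with mean zero and covariance $\sigma^2I$, $\sigma>0$.

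**Definition 2.1.** The operator $K$ is *universally quasi-convex* (UQC) if, for every data model, all sublevel sets of $\mathcal E$ are intervals.

We put $s=1/\vartheta$ and $h=s/(s+\lambda)$, and we write $h_i$ for the value at $\lambda_i$. Since $x(\vartheta)=(I+\vartheta\mathcal K)^{-1}f$,

$$R(s):=\mathcal E(1/s)=\sum_i a_i(1-h_i)^2+\sigma^2v(s),\qquad v(s)=\sum_ih_i^2,\qquad a_i=\mathbb E\langle g,e_i\rangle^2.\tag{2.1}$$

For $L\ge\lambda_{\max}$ we introduce

$$\omega=\Big(\frac{\vartheta L}{1+\vartheta L}\Big)^2,\qquad \tau=\frac s{s+L},\qquad \mathcal D_Lu=\frac{s^2}{2(s+L)^3}\big((s+L)^3u'(s)\big)'.$$

Because $d\omega/ds=-2L^2(s+L)^{-3}$, the sign of $\mathcal D_Lu$ is that of $d^2u/d\omega^2$. From $sh'=h(1-h)$ we find

$$\begin{aligned}\mathcal D_Lh&=h(1-h)(\tfrac32\tau-h),\qquad \mathcal D_L(1-h)^2=3h(1-h)^2(h-\tau),\\ \mathcal D_Lh^2&=h^2(1-h)(1-3h+3\tau)=:\phi_L(s,\lambda).\end{aligned}\tag{2.2}$$

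The central quantity is

$$\Phi_L(s)=\mathcal D_Lv(s)=\sum_i\phi_L(s,\lambda_i).$$

It is decreasing in $L$, and (2.2) shows that

$$\Phi_L(s)>0\quad\text{if } 0<s\le\lambda_{\min}/2\ \text{ or }\ s\ge2L.\tag{2.3}$$

For sequences we write $\delta^2u_k=u_{k+1}-2u_k+u_{k-1}$. We call $(u_k)_{k\ge0}$ convex if $\delta^2u_k\ge0$ for all $k\ge1$. A bounded convex sequence is nonincreasing, and a product of nonnegative, nonincreasing, convex sequences is convex.

## 3. A general single prior.

### 3.1. The expected loss.

The following criterion comes from dividing $R'$ by a positive weight so as to make it monotone. This is a known device for sums of functions with one sign change; see [10] and compare [9].

**Theorem 3.1.** *The operator $K$ is UQC if and only if $\Phi_{\lambda_{\max}}\ge0$ on $(0,\infty)$. More precisely, the following hold.*

(a) *If $\Phi_L\ge0$ for some $L\ge\lambda_{\max}$, then for every data model $\mathcal E$ is a strictly convex function of $\omega\in[0,1)$. In particular, any stationary point $\vartheta>0$ is the unique global solution of (1.1).*

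(b) *If $\Phi_{\lambda_{\max}}$ takes a negative value, then for every $\sigma$ there is a deterministic $g$ for which $\mathcal E$ has at least two strict local minima.*

*Proof.* (a) Since $h_i\ge\tau$, (2.2) gives $\mathcal D_LR\ge\sigma^2\Phi_L\ge0$. By (2.3) the rational function $\Phi_L$ has only finitely many zeros, so the convexity is strict.

(b) Let $L=\lambda_{\max}$ and $W=(s+L)^3v'$. From $v'=\sum_i2s\lambda_i(s+\lambda_i)^{-3}$ we see that $W>0$, $W(0^+)=0$, and $W(\infty)=\infty$. If $g$ is an eigenvector for $L$ with $\|g\|_2^2=a$, then

$$R'(s)=\frac{\sigma^2W(s)-2aL^2}{(s+L)^3}.\tag{3.1}$$

By assumption there are $s_1<s_2$ with $W(s_1)>W(s_2)$. Choose $2aL^2/\sigma^2$ strictly between these values. Then $R'$ takes the signs $-,+,-,+$ in this order. Since $R$ is rational, it has two strict local minima. ∎

*Remark 3.2.* The factor $1-3h+3\tau$ has the sign of $s^2+(4\lambda-2L)s+L\lambda$, which is nonnegative for all $s>0$ exactly if $\lambda\ge L/4$. A termwise verification therefore ends at condition number $4$.

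A condition number that is large compared with $n$ produces poor local solutions.

**Proposition 3.3.** *Let $\kappa=\lambda_{\max}/\lambda_{\min}$. For every $\sigma$ there is a deterministic $g$ such that $\vartheta_0=2/\lambda_{\min}$ is a strict local minimizer and $\mathcal E(\vartheta_0)\ge\frac{4\kappa}{27n}\,\mathcal E(0)$. Hence $K$ is not UQC if $\kappa>27n/4$.*

*Proof.* Let $s_0=\lambda_{\min}/2$, and choose $2aL^2=\sigma^2W(s_0)$ in (3.1). By (2.3) we have $W'(s_0)>0$, so $s_0$ is a strict local minimizer. Moreover,

$$R(s_0)\ge\frac{aL^2}{(s_0+L)^2}=\frac{\sigma^2}2(s_0+L)v'(s_0)\ge\frac{\sigma^2Ls_0\lambda_{\min}}{(s_0+\lambda_{\min})^3}=\frac4{27}\sigma^2\kappa,$$

while $\mathcal E(0)=n\sigma^2$. ∎

*Example 3.4.* For the operator of [8, Example 3.4] we have $n=100$ and $\kappa=\cot^2(\pi/200)$. For a suitable signal there is thus a strict local minimum at $\vartheta_0\approx2027$ whose loss is more than six times that of the unprocessed data.

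### 3.2. Finite training sets.

Let $\mathcal E_M(\vartheta)=\frac1M\sum_{j=1}^M\|(I+\vartheta\mathcal K)^{-1}f_j-g_j\|_2^2$, where the $g_j$ are fixed and the $f_j-g_j$ are independent $\mathcal N(0,\sigma^2I)$ vectors. The sample size required below depends neither on the images nor on $\sigma$.

**Theorem 3.5.** *Assume that $\Phi_{\lambda_{\max}}>0$ on $(0,\infty)$. There is $\varepsilon=\varepsilon(K)>0$ such that for all $M$, $\sigma$, and $g_1,\dots,g_M$ the following holds with probability at least $1-4ne^{-M\varepsilon^2/8}$: the function $\mathcal E_M$ is quasi-convex, and any stationary point $\vartheta>0$ is its unique global minimizer.*

*Proof.* By scaling let $\sigma=1$. With $a_i=\frac1M\sum_j\langle g_j,e_i\rangle^2$ we have

$$\mathcal E_M=\sum_i\Big(a_i(1-h_i)^2-2\sqrt{a_i}\,b_i\,h_i(1-h_i)+c_ih_i^2\Big),$$

where $Mc_i\sim\chi^2_M$ and $b_i\sim\mathcal N(0,1/M)$, or $b_i=0$ if $a_i=0$. Terms with $\lambda_i=0$ are constant and are omitted. Let $\varepsilon\le1/4$. By the standard Gaussian and chi-squared tail bounds, $|b_i|\le\varepsilon$ and $|c_i-1|\le\varepsilon$ for all $i$ with the stated probability. We argue on this event.

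For $s\ge5\lambda_{\max}$ we have $h_i\ge5/6$, and

$$\frac{d^2\mathcal E_M}{d\vartheta^2}=\sum_i2\lambda_i^2h_i^3\big[(3h_i-2)a_i+(6h_i-2)\sqrt{a_i}\,b_i+3h_ic_i\big].$$

Each bracket is at least $\frac12a_i-4\varepsilon\sqrt{a_i}+\frac52(1-\varepsilon)>0$.

For $s\le5\lambda_{\max}$ note that $\Phi_L(s)/s^2$ extends to a function that is continuous in $(s,L)$ and positive at $s=0$. By compactness and (2.2) there are $L>\lambda_{\max}$ and $c,C>0$, depending only on $K$, such that on $(0,5\lambda_{\max}]$

$$\Phi_L\ge cs^2,\qquad\mathcal D_L(1-h_i)^2\ge cs^2,\qquad|\mathcal D_Lh_i|,\ |\mathcal D_Lh_i^2|\le Cs^2.$$

Consequently

$$s^{-2}\mathcal D_L\mathcal E_M\ge c+\sum_i\big(ca_i-4C\varepsilon\sqrt{a_i}-C\varepsilon\big)\ge c-n\big(4C^2\varepsilon^2/c+C\varepsilon\big),$$

which is positive for small $\varepsilon$. Thus every stationary point in $(0,\infty)$ is a nondegenerate local minimizer. There is therefore at most one, and the claim follows. ∎

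## 4. The gradient prior.

### 4.1. Main result.

From now on $\|Kx\|_2^2$ is the sum of the squared differences of $x$ over nearest neighbor pairs. Unless stated otherwise, the grid is $\Omega=\{1,\dots,N\}^d$.

For *zero* boundary conditions $x$ is extended by $0$ to $\mathbb Z^d$. This makes sense for every finite nonempty $\Omega\subset\mathbb Z^d$ and gives $\mathcal K=2dI-A$, where $A$ is the adjacency matrix of $\Omega$. For *periodic* boundary conditions the grid is $(\mathbb Z/N\mathbb Z)^d$. For *reflecting* ones only pairs inside $\Omega$ are counted. On the cube the eigenvalues are $\ell(\xi)=\sum_{r=1}^d(2-2\cos\xi_r)$, where, in the three cases, each $\xi_r$ runs through

$$\frac{\pi j}{N+1}\ \ (1\le j\le N),\qquad\frac{2\pi j}N\ \ \big(-\tfrac N2<j\le\tfrac N2\big),\qquad\frac{\pi j}N\ \ (0\le j<N).$$

We always have $\lambda_{\max}\le4d$, and $\ell(\xi)\ge4|\xi|^2/\pi^2$ on $[-\pi,\pi]^d$.

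**Theorem 4.1.**

(a) *Let $d=1$ and $N\ge67$. For each of the three boundary conditions $K$ is not UQC, and for some signal there is a strict local minimum with value larger than $\frac N{67}\mathcal E(0)$.*

(b) *Let $d=2$. Then $K$ is UQC for zero boundary conditions on every rectangle, and for periodic boundary conditions if $N\ge4$ is even.*

(c) *Let $d=2$ and $N\ge64$. Then $K$ is not UQC for reflecting boundary conditions.*

(d) *Let $d\ge3$. Then $K$ is UQC for zero boundary conditions on every finite nonempty $\Omega\subset\mathbb Z^d$. It is UQC for periodic and reflecting boundary conditions if $N$ exceeds some $N_0(d)$.*

*In* (b) *and* (d) *we have $\Phi_{4d}>0$, so that Theorem 3.1(a) with $L=4d$ and Theorem 3.5 apply.*

Heuristically, $v(s)$ behaves like a multiple of $s^{d/2}$ for $N^{-2}\ll s\ll1$ and $d\le3$. For $d=2$ this is linear, and convexity is decided by lower-order terms.

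*Proof of* (a). In all three cases $\lambda_{\max}\ge4\cos^2\frac\pi{2N}$ and $\lambda_{\min}\le4\sin^2\frac\pi N$. Hence $\kappa\ge(2\sin\frac{\pi}{2N})^{-2}\ge N^2/\pi^2$. Since $27\pi^2/4<67$, Proposition 3.3 gives the claim. ∎

Parts (b) and (d) are proved in the next two subsections, and part (c) in the appendix.

### 4.2. The two-dimensional case.

We first turn the criterion into a statement about closed walks.

**Lemma 4.2.** *Let $\nu$ be a finite symmetric measure on $[-1,1]$, let $m_k=(2k+1)\int y^{2k}d\nu$, and let $z=4/(s+4)$. Then*

$$\int\phi_8(s,4-4y)\,d\nu(y)=\frac{4s^2}{(s+8)^3}\Big(m_0+\sum_{k\ge1}k\,\delta^2m_k\,\big(2k+2+(2k+1)z\big)z^{2k+1}\Big).\tag{4.1}$$

*Proof.* For $\lambda=4-4y$ we have $h=(1-z)/(1-zy)$, and hence

$$\int h^2d\nu=(1-z)^2\sum_{k\ge0}m_kz^{2k}=\frac{m_0+(m_1-2m_0)z^2+\sum_{k\ge1}\delta^2m_k\,z^{2k+2}}{(1+z)^2}.$$

Using $\partial_s=-\frac14z^2\partial_z$ and $s+8=4(1+z)/z$, we compute

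$$\mathcal D_8\frac{z^{2j}}{(1+z)^2}=\frac{4s^2}{(s+8)^3}(j-1)\big(2j+(2j-1)z\big)z^{2j-1}.$$

Termwise differentiation of the power series gives (4.1). ∎

The grids in (b) are bipartite, so the spectrum of $P=I-\mathcal K/4$ is symmetric. It therefore suffices to prove that

$$m_k=(2k+1)\operatorname{tr}P^{2k}\quad\text{is a convex sequence.}\tag{4.2}$$

We shall use

$$\beta_k=4^{-k}\binom{2k}k,\qquad w_k=(2k+1)\beta_k^2,\qquad\rho_k(p)=\binom{2k}{k+p}\Big/\binom{2k}k.$$

For $k\ge1$ we have $\beta_k/\beta_{k-1}=1-\frac1{2k}$ and $w_k/w_{k-1}=1-\frac1{4k^2}$. If also $k\ge|p|$, then $\rho_{k-1}(p)/\rho_k(p)=1-p^2/k^2$. In particular, $w_k$ decreases and

$$\delta^2w_k=\frac{(8k+5)\,w_k}{4(k+1)^2(4k^2-1)}>0.\tag{4.3}$$

**Lemma 4.3.** *If $A_1$ is the adjacency matrix of a path with $N\ge1$ vertices, then $\alpha_j=\operatorname{tr}A_1^{2j}/\binom{2j}j$ is convex and nonincreasing.*

*Proof.* Put $Q=N+1$. The eigenvalues of $A_1$ are $2\cos(\pi l/Q)$, $1\le l\le N$. The binomial theorem gives the two representations

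$$\alpha_j=\frac1{\beta_j}\sum_{l=1}^{N}\cos^{2j}\frac{\pi l}Q=Q\sum_{p\in Q\mathbb Z}\rho_j(p)-\frac1{\beta_j}.$$

For $2j<Q^2$ we use the second one. We have $\rho_j(0)=1$ and $\beta_j\,\delta^2(1/\beta_j)=\frac1{2j+1}-\frac1{2j}<0$. Let $|p|\ge Q$. If $j<|p|$, then $\rho_j(p)=0$ and thus $\delta^2\rho_j(p)\ge0$. Otherwise

$$\delta^2\rho_j(p)=p^2\rho_j(p)\Big(\frac1{(j+1)^2-p^2}-\frac1{j^2}\Big)\ge0,$$

since $2j+1\le p^2$.

For $2j\ge Q^2$ we use the first representation. With $y=\sin^2(\pi l/Q)\ge4/Q^2$, the $l$th term contributes $(1-y)^{j-1}/\beta_j$ times

$$y^2-\frac1{2j}+\frac{(1-y)^2}{2j+1}\ge y^2-\frac yj-\frac1{4j^2}$$

to $\delta^2\alpha_j$. The right-hand side is positive because $jy\ge2$. Finally, $\alpha_j\to0$, so the sequence is nonincreasing. ∎

**Lemma 4.4.** *If $\alpha$ and $\tilde\alpha$ are nonnegative, nonincreasing, and convex, then so is*

$$u_k=\binom{2k}k^{-1}\sum_{i=0}^k\binom ki^2\alpha_i\tilde\alpha_{k-i}.$$

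*Proof.* Let $G_k=\binom{2k}k^{-1}\sum_i\binom ki^2x^iy^{k-i}$, $G_{-1}=0$, $p=\frac{x+y}2$, and $q=\frac{x-y}2$. The function $q^{-k}G_k$ is the monic Legendre polynomial of degree $k$ in $p/q$. Therefore

$$G_{k+1}=pG_k-\gamma_kq^2G_{k-1},\qquad\gamma_k=\frac{k^2}{4k^2-1}\in[0,\tfrac13].$$

Applying this twice and using $x-1=p-1+q$ and $y-1=p-1-q$, we obtain

$$\begin{aligned}G_{k+2}-2G_{k+1}+G_k&=(p-1)^2G_k-q^2\big(\gamma_{k+1}G_k+\gamma_k(p-2)G_{k-1}\big)\\&=B_-(x-1)^2+2B_0(x-1)(y-1)+B_+(y-1)^2,\end{aligned}\tag{4.4}$$

where

$$4B_\pm=(1-\gamma_{k+1})G_k+\gamma_k(p\pm2q)G_{k-1},\qquad4B_0=(1+\gamma_{k+1})G_k-\gamma_kpG_{k-1}.$$

For $i+j=k\ge1$ the coefficient of $x^iy^j$ in $pG_{k-1}$ equals that in $G_k$ times $\frac{i^2+j^2}{k^2}\cdot\frac{2k-1}k\le2$. Moreover, $p\pm2q\ge-p$ coefficientwise. Hence $B_-$, $B_0$, and $B_+$ have nonnegative coefficients.

Now apply the linear functional $x^iy^j\mapsto\alpha_i\tilde\alpha_j$ to (4.4). It maps $G_k$ to $u_k$. By assumption it is nonnegative on every monomial multiplied by $(x-1)^2$, $(x-1)(y-1)$, or $(y-1)^2$. Thus $u$ is convex. Being bounded, it is nonincreasing. ∎

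*Proof of Theorem* 4.1(b). (i) *Zero boundary conditions.* Here $4P=A_1\otimes I+I\otimes A_2$ for two paths. Let $\alpha,\tilde\alpha$ be their sequences from Lemma 4.3. Odd powers of $A_1$ and $A_2$ have trace zero, so

$$m_k=\frac{2k+1}{16^k}\sum_{i+j=k}\frac{(2k)!}{i!^2j!^2}\,\alpha_i\tilde\alpha_j=w_ku_k.$$

By (4.3) and Lemma 4.4 this proves (4.2).

(ii) *Periodic boundary conditions, $8k+4<N^2$.* A closed walk on the torus lifts to a walk in $\mathbb Z^2$ with displacement $x\in N\mathbb Z^2$. The sum and the difference of the coordinates of a planar simple random walk are independent one-dimensional walks. Hence

$$m_k=N^2\sum_{x\in N\mathbb Z^2}\mu_k(x),\qquad\mu_k(x)=w_k\rho_k(p)\rho_k(q),\qquad p,q=\frac{x_1\pm x_2}2.$$

For $x=0$ we use (4.3). For $x\ne0$ we may assume that $|p|\ge|q|$, so that $|p|\ge N/2$. If $k<|p|$, then $\mu_k=0$ and $\delta^2\mu_k\ge0$. If $k\ge|p|$, then $\mu_{k-1}/\mu_k=1-1/r_k$, where

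$$r_k=\frac{k^2-\frac14}{D_k},\qquad D_k=p^2-\frac14+q^2\Big(1-\frac{p^2}{k^2}\Big)\ge\frac{N^2-1}4.$$

Since $D_k$ is nondecreasing, $r_{k+1}-r_k\le(2k+1)/D_k\le1$. Also $r_{k+1}>1$, because $\mu_k>0$. It follows that

$$\delta^2\mu_k=\mu_k\Big(\frac1{r_{k+1}-1}-\frac1{r_k}\Big)\ge0.$$

(iii) *Periodic boundary conditions, $8k+4\ge N^2$.* Summing over the eigenvalues $y$ of $P$, we have

$$\delta^2m_k=\sum_yy^{2k-2}(1-y^2)\big((2k+3)(1-y^2)-4\big).$$

Put $t=8/N^2\le\frac12$. By convexity, $\log\frac{1+t}{1-t}\le2t\log3<2\pi^2/N^2$. Every eigenvalue $y\ne\pm1$ therefore satisfies

$$y^2\le\cos^4\frac\pi N\le e^{-2\pi^2/N^2}\le\frac{1-t}{1+t}=1-\frac{16}{N^2+8}.$$

As $2k+3\ge(N^2+8)/4$, all terms are nonnegative. Together with (ii) this proves (4.2). ∎

### 4.3. Three and more dimensions.

Step (i) below is the commutator argument of [5], which was adapted to lattices by Hua, Lin, and Su [6]. We retain a quadratic term in (4.5) that is dropped in [6]. This term allows the factorization in step (ii).

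*Proof of Theorem* 4.1(d). Let $L=4d$. We begin with zero boundary conditions.

(i) Let $X_r$ be multiplication by the $r$th coordinate, let $C_r=[\mathcal K,X_r]$, and let $A_r=[X_r,C_r]$. Then $A_r$ is the adjacency matrix in direction $r$, so that $\sum_rA_r=2dI-\mathcal K$. With $X_{ij}=\langle e_i,X_re_j\rangle$ we have

$$\langle A_re_i,e_i\rangle=2\sum_j(\lambda_j-\lambda_i)X_{ij}^2,\qquad\|C_re_i\|_2^2=\sum_j(\lambda_j-\lambda_i)^2X_{ij}^2.$$

Fix $s$, and put $F(\lambda)=h^2$. The derivative $F'$ is negative and concave. Its mean over an interval is thus at least the mean of its endpoint values, and

$$\sum_iF(\lambda_i)\langle A_re_i,e_i\rangle=-\sum_{i,j}(\lambda_j-\lambda_i)\big(F(\lambda_j)-F(\lambda_i)\big)X_{ij}^2\le-\sum_iF'(\lambda_i)\|C_re_i\|_2^2.$$

Extend $e_i$ by zero. Up to sign, $C_re_i$ is the restriction to $\Omega$ of the central difference of $e_i$, whose symbol has modulus $2|\sin\xi_r|$. By the Cauchy–Schwarz inequality, $\sum_r4\sin^2\xi_r\le4\ell(\xi)-\ell(\xi)^2/d$. The mean of $\ell$ under the probability measure $(2\pi)^{-d}|\hat e_i|^2d\xi$ is $\lambda_i$. Jensen's inequality therefore yields

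$$\sum_r\|C_re_i\|_2^2\le4\lambda_i-\lambda_i^2/d=\lambda_i(L-\lambda_i)/d.\tag{4.5}$$

Summing over $r$ and using $-\lambda F'=2h^2(1-h)$, we arrive at

$$T:=\sum_ih_i^2\Big(\frac4d(1-h_i)(L-\lambda_i)-(L-2\lambda_i)\Big)\ge0.$$

(ii) From $s(1-h)=\lambda h$ we get $(s+L)\phi_L=h^2\big(L-(L-\lambda)(4h-3h^2)\big)$. Hence

$$(s+L)\Phi_L-T=\sum_ih_i^2(L-\lambda_i)\Big(2-4h_i+3h_i^2-\frac4d(1-h_i)\Big).$$

For $d\ge3$ the last factor is at least $3(h_i-\frac49)^2+\frac2{27}$. Consequently

$$\Phi_L(s)\ge\frac2{27(s+L)}\sum_ih_i^2(L-\lambda_i)>0.\tag{4.6}$$

(iii) For periodic or reflecting boundary conditions, suppose that $\Phi_L(s_N)\le0$ along a sequence $N\to\infty$. By (2.3) we have $\lambda_{\min}/2<s_N<2L$, and we may assume that $s_N\to s$.

If $s>0$, then $N^{-d}\Phi_L(s_N)$ tends to the mean of $\phi_L(s,\ell(\xi))$ over $[-\pi,\pi]^d$. Cubes with zero boundary conditions give the same limit, which is therefore positive by (4.6). This is a contradiction.

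If $s=0$, write $\xi=\varepsilon_Nj$. Here $\varepsilon_N=2\pi/N$ and $j\in J=\mathbb Z^d$ in the periodic case, while $\varepsilon_N=\pi/N$ and $j\in J=\mathbb N_0^d$ in the reflecting case. We may assume that $t_N=s_N/\varepsilon_N^2\to t\in[2/\pi^2,\infty]$. By (2.2),

$$\phi_L(s_N,\lambda)\ge\psi(\lambda/s_N),\qquad\psi(r)=\frac{r(r-2)}{(1+r)^4}.$$

For $S>\pi^2/2$ the terms with $|j|^2>St_N$ are nonnegative. For the remaining terms $\ell(\xi)/s_N-|j|^2/t_N\to0$ uniformly. We discard the former, let $N\to\infty$, and then let $S\to\infty$. With a constant $c>0$ this gives

$$\begin{aligned}\liminf t_N^{-d/2}\Phi_L(s_N)&\ge c\int_0^\infty\psi(r)\,r^{d/2-1}dr&&\text{if }t=\infty,\\ \liminf\Phi_L(s_N)&\ge\sum_{j\in J}\psi(|j|^2/t)&&\text{if }t<\infty.\end{aligned}$$

For $d\ge4$ both right-hand sides are $+\infty$. For $d=3$ the integral equals $3\pi/16$, and the sum is positive by Lemma 5.1 below. Again we have a contradiction. ∎

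### 4.4. Multiple priors.

Let $d=2$, and give the horizontal and vertical differences $K_1,K_2$ their own weights, as in [8, section 3.2]. Then $x(\vartheta)=(I+\vartheta_1\mathcal K_1+\vartheta_2\mathcal K_2)^{-1}f$, and the one-dimensional behavior returns.

**Proposition 4.5.** *For periodic or reflecting boundary conditions and $N\ge67$ there is an image for which $\mathcal E(\vartheta_1,\vartheta_2)$ has a local minimum on $[0,\infty)^2$ with value larger than $\frac N{67}\mathcal E(0,0)$.*

*Proof.* Let every row of $g_0$ equal the signal of Theorem 4.1(a), and let $\vartheta_0$ be the local minimizer found there. If $\mathcal E_0$ is the loss for $g_0$, then $\mathcal E_0(\cdot,0)$ is $N$ times the one-dimensional loss. Choose a unit vector $e$ with $\mathcal K_1e=0$ and $\mathcal K_2e=\lambda e$, $\lambda>0$. For $g=g_0+\sqrt a\,e$ we have

$$\mathcal E(\vartheta)=\mathcal E_0(\vartheta)+a\Big(\frac{\vartheta_2\lambda}{1+\vartheta_2\lambda}\Big)^2.$$

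Let $U$ be a compact neighborhood of $\vartheta_0$ on which $\mathcal E_0(\cdot,0)$ has $\vartheta_0$ as its only minimizer. Let $\vartheta^a$ minimize $\mathcal E$ on $U\times[0,1]$. From $\mathcal E(\vartheta^a)\le\mathcal E_0(\vartheta_0,0)$ it follows that $\vartheta^a\to(\vartheta_0,0)$ as $a\to\infty$. For large $a$ the point $\vartheta^a$ is thus a local minimizer on $[0,\infty)^2$, and

$$\mathcal E(\vartheta^a)\ge\mathcal E_0(\vartheta^a)\to\mathcal E_0(\vartheta_0,0)>\tfrac N{67}\mathcal E(0,0).\qquad∎$$

## 5. The infinite-dimensional case.

The dependence on dimension and boundary conditions is also present in the continuum. In the setting of [8, section 3.1.3], let $K=\nabla$ on a bounded domain $\Omega\subset\mathbb R^d$, $d\le3$. Then $\mathcal K$ is the nonnegative Dirichlet Laplacian or, for Lipschitz $\Omega$, the Neumann Laplacian. For white noise the expected $L^2$ loss is again given by (2.1), with $\sum_ia_i<\infty$. It is finite for $\vartheta>0$ by Weyl's law, and Definition 2.1 is understood on $(0,\infty)$.

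Let $Z(t)=\sum_ie^{-t\lambda_i}$ and $m(t)=tZ(t)$. Termwise integration gives

$$v(s)=\int_0^\infty s\,m(r/s)\,e^{-r}dr,\qquad v''(s)=\frac2{s^2}\sum_i\psi(\lambda_i/s)=\int_0^\infty t^2m''(t)e^{-st}dt,\tag{5.1}$$

where $\psi(r)=r(r-2)/(1+r)^4$ as before.

**Lemma 5.1.** *For $J=\mathbb Z^3$ and $J=\mathbb N_0^3$ we have $\sum_{j\in J}\psi(|j|^2/s)>0$ for all $s>0$.*

*Proof.* By (5.1) it suffices to show that $m''>0$ for the eigenvalues $|j|^2$, $j\in J$. For $t\ge2$ this follows from $m''=\sum\lambda(t\lambda-2)e^{-t\lambda}$.

Let $t\le2$. We have $m=t\theta^3$ or $m=\frac t8(1+\theta)^3$, where by Poisson summation

$$\theta=\sum_{j\in\mathbb Z}e^{-tj^2}=\sqrt{\pi/t}\,\sum_{j\in\mathbb Z}e^{-\pi^2j^2/t}.$$

Thus $m$ is the sum of a leading term and a positive combination of functions $t^\alpha e^{-\pi^2r/t}$ with $|\alpha|\le\frac12$ and $r\ge1$. The leading term is $\pi^{3/2}t^{-1/2}$ or $\frac t8(1+\sqrt{\pi/t})^3$. The former has a positive second derivative, and that of the latter is $\frac3{32}\sqrt\pi\,t^{-5/2}(\pi-t)>0$. With $u=\pi^2r/t>4$, the remaining terms have second derivatives

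$$t^{\alpha-2}e^{-u}\big(u^2+2(\alpha-1)u+\alpha(\alpha-1)\big)\ge t^{\alpha-2}e^{-u}\big(u^2-3u-\tfrac14\big)>0.\qquad∎$$

The next lemma combines Kac's representation of the heat trace [7] with the classical variation formula for inner parallel sets [11]. For convex planar domains it adds convexity to the monotonicity of $tZ(t)$ known from [5].

**Lemma 5.2.** *For the Dirichlet Laplacian on a bounded convex domain in $\mathbb R^2$, the function $tZ(t)$ is convex.*

*Proof.* Let $B$ be the range of a Brownian bridge of duration one from $0$ to $0$, with the Laplacian as generator. By the Feynman–Kac formula,

$$4\pi tZ(t)=\mathbb E\,|\Omega_{\sqrt t}|,\qquad\Omega_r=\{x:x+rB\subset\Omega\}.$$

First let $\Omega=\{x:\langle x,\nu_j\rangle<b_j\text{ for all }j\}$ be a polygon with distinct unit normals $\nu_j$, and let $H\ge0$ be the support function of $B$. Then $\Omega_r=\{x:\langle x,\nu_j\rangle<b_j-rH(\nu_j)\text{ for all }j\}$ decreases with $r$. As long as it is nonempty, with side lengths $l_j(r)\ge0$,

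$$\frac d{dr}|\Omega_r|=-\sum_jH(\nu_j)\,l_j(r)=-2V\big(\overline{\Omega_r},\operatorname{conv}B\big).$$

The mixed area $V$ is nonnegative and monotone under inclusion [11, section 5.1]. The function $|\Omega_r|$ is continuous and vanishes once $\Omega_r$ is empty, so it is convex and nonincreasing on $[0,\infty)$. Its composition with the concave function $\sqrt t$ is convex, and so is the expectation.

In general, let $0\in\Omega$, and for $0<c<1$ choose a convex polygon $\Pi$ with $c\Omega\subset\Pi\subset\Omega$. Then $Z_\Omega(t/c^2)\le Z_\Pi(t)\le Z_\Omega(t)$, and the claim follows as $c\to1$. ∎

**Theorem 5.3.** *In the above setting $\nabla$ is UQC if and only if $v$ is convex. In this case the loss is a convex function of $1/\vartheta$. Moreover, the following hold.*

(a) *For $d=1$ the property fails for both boundary conditions.*

(b) *For $d=2$ it holds for Dirichlet conditions on every bounded convex domain. It fails for Neumann conditions on every bounded Lipschitz domain.*

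(c) *For $d=3$ it holds for Dirichlet conditions on every bounded domain, and for Neumann conditions on cubes.*

*Proof.* Each $(1-h_i)^2=\lambda_i^2/(s+\lambda_i)^2$ is convex in $s$, so convexity of $v$ implies that of $R$. If $v$ is not convex, there are $s_1<s_2$ and $c>0$ with $v'(s_1)>c>v'(s_2)$. For $g=\sigma\sqrt{c\lambda_i/2}\,e_i$ we get

$$R'(s)/\sigma^2=v'(s)-c\lambda_i^3/(s+\lambda_i)^3.$$

Hence $R'(s_1)>0>R'(s_2)$ for large $i$, which excludes quasi convexity.

(a) Here $v$ is strictly increasing and $v(s)=O(\sqrt s)$ as $s\to\infty$, so it is not convex.

(b) The Dirichlet case follows from Lemma 5.2 and (5.1). For the Neumann Laplacian on a bounded planar Lipschitz domain, Brown [2] proved that

$$tZ(t)=\frac{|\Omega|}{4\pi}+\frac{|\partial\Omega|}{8\sqrt\pi}\sqrt t+o(\sqrt t)\qquad\text{as }t\to0^+.$$

Since $m(t)=O(1+t)$, dominated convergence in (5.1) gives

$$v(s)-\frac{|\Omega|}{4\pi}s=\frac{|\partial\Omega|}{16}\sqrt s+o(\sqrt s)\qquad\text{as }s\to\infty.$$

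A convex function cannot tend to $+\infty$ sublinearly, so $v$ is not convex.

(c) Harrell and Stubbe [5] proved that $t^{d/2}Z(t)$ is nonincreasing for the Dirichlet Laplacian. By exhaustion with smooth domains, no boundary regularity is needed. From (5.1) it follows that $s^{-3/2}v(s)$ is nondecreasing, which means that $\sum_ih_i^2(1-4h_i)\ge0$. Therefore

$$\tfrac12s^2v''=\sum_ih_i^2(1-4h_i)+3\sum_ih_i^4>0.$$

After scaling, the Neumann cube is covered by Lemma 5.1. ∎

## 6. Conclusion and outlook.

We have characterized the quadratic priors for which the expected learning loss is quasi-convex regardless of the images and the level of the white noise. For these priors the problem is convex in a suitable variable. For the gradient, dimension two is critical, and there the answer depends on the boundary conditions.

Our counterexamples use images of very high frequency, and we do not claim that spurious minima are typical for natural images. The thresholds $64$ and $67$ are not optimized, and the constants $N_0(d)$ and $\varepsilon(K)$ are not quantified. Periodic squares with odd $N$ and general nonconvex planar domains with Dirichlet conditions remain open. It would also be of interest to know whether the $\ell_1$ model of [8] has a critical dimension.

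## Appendix A. Proof of Theorem 4.1(c).

Let $s=64/N^2\le1/64$ and $\phi=\phi_8(s,\cdot)$. By Theorem 3.1 it suffices to show that $\Phi_{\lambda_{\max}}(s)<0$. For $d=1,2$ let $I_d$ be the mean of $\phi(\ell(\xi))$ over $[-\pi,\pi]^d$, and let $S_d$ be its mean over the $(2N)^d$ points of $(\frac\pi N\mathbb Z/2\pi\mathbb Z)^d$.

(i) *Splitting off the boundary.* For an even $2\pi$-periodic function $F$,

$$\sum_{j=0}^{N-1}F(\pi j/N)=\frac12\sum_{j=0}^{2N-1}F(\pi j/N)+\frac12\big(F(0)-F(\pi)\big).$$

We apply this in both coordinates. Since $\phi(0)=0$, $\phi\ge0$ on $[4,8]$, and $\phi(8)\le s^2/64$, we obtain $\Phi_8(s)\le N^2S_2+NS_1+s^2/256$. Moreover, $8-\lambda_{\max}\le2\pi^2/N^2$ and $h^2(1-h)\le4/27$. Hence (2.2) gives $\Phi_{\lambda_{\max}}-\Phi_8\le\frac49\cdot\frac{2\pi^2s}{63}$. Altogether,

$$\Phi_{\lambda_{\max}}(s)\le N^2S_2+NS_1+0.01.\tag{A.1}$$

(ii) *The interior term.* We apply Lemma 4.2 to the distribution of $y=\frac12(\cos\xi_1+\cos\xi_2)$, for which $m_k=w_k$. By (4.3) and $w_k\le\frac34$ we have $k(4k+3)\,\delta^2w_k\le2/k$ for $k\ge1$. With $1-z^2\ge s/3$ it follows that

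$$N^2I_2\le\frac{N^2s^2}{128}\Big(1+2\log\frac1{1-z^2}\Big)\le\frac s2\Big(1+2\log\frac3s\Big)<0.1.$$

(iii) *The boundary term.* In one dimension the mean of $h^2$ is $v_1=\sqrt s\,(s+2)(s+4)^{-3/2}$. For $s\le1$,

$$v_1'=4(s+1)\,s^{-1/2}(s+4)^{-5/2}\ge\frac1{8\sqrt s}.$$

Therefore

$$NI_1=N\mathcal D_8v_1=\frac{Ns}2\,v_1'\Big(-\frac12+\frac s{s+1}-\frac{5s}{2(s+4)}+\frac{3s}{s+8}\Big)\le-\frac{N\sqrt s}{16}\Big(\frac12-s\Big)<-0.24.$$

(iv) *The quadrature error.* We have $S_d-I_d=\sum_{j\in\mathbb Z^d\setminus\{0\}}\hat\phi(2Nj)$, where $\hat\phi$ denotes the Fourier coefficients of $\phi\circ\ell$. Put $\zeta=0.86\sqrt s$, so that $2(\cosh\zeta-1)\le\frac34s$. If one coordinate of $\xi\in[-\pi,\pi]^d$ is shifted by an imaginary number of modulus at most $\zeta$, then the real part of $\ell$ decreases by at most $\frac34s$. At the shifted point we thus have

$$|h|\le\frac4{1+16|\xi|^2/(\pi^2s)},\qquad|\phi|\le5(13+3\tau)|h|^2\le66|h|^2.$$

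The mean of $|h|^2$ on the shifted contour is therefore at most $\pi\sqrt s$ for $d=1$ and at most $\pi s/4$ for $d=2$. Shifting the contour in the direction of the largest component of $j$, and using $N\sqrt s=8$, we find in both cases

$$N^d|\hat\phi(2Nj)|\le66\cdot16\pi\,e^{-13.76\,|j|_\infty}.$$

There are $2$ points with $|j|_\infty=r$ for $d=1$ and $8r$ such points for $d=2$. Hence

$$N^2|S_2-I_2|+N|S_1-I_1|\le1056\pi\sum_{r\ge1}(8r+2)e^{-13.76r}<0.04.$$

Inserting (ii)–(iv) into (A.1) gives $\Phi_{\lambda_{\max}}(s)<0.1-0.24+0.04+0.01<0$. ∎
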